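# Unfolding with a Wasserstein Loss: Exact Conditions for Uniqueness and Sharp Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unfolding with a Wasserstein loss seeks the signal whose image under a noise model is closest to the measured data in $W_p$. Craig, Faktor, and Nachman proved that the solution is unique when $p>1$, the noise model is injective, and the data are absolutely continuous. We determine exactly which data have this uniqueness property. For $p\ge2$, they are the measures that vanish on graphs of differences of convex functions. For $1<p<2$, a second family of obstructions appears, and in dimension $d\geq 2$ the admissible class grows strictly with $p$. The same condition characterizes the measures from which every $W_p$-optimal plan is induced by a map.

We then make uniqueness quantitative. For every $p>1$, the fitted distribution is Hölder stable under perturbations of the data and of the noise model, with exponents that are optimal for bounded supports. We also settle uniqueness for transport map noise when $p=1$ and $d>1$, and we prove that the discrete entropic unfolding scheme converges.

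## 1. Introduction

In *data unfolding*, one recovers the distribution of a signal from measurements distorted by a detector. Let $\mathcal X$ be a nonempty Polish space of true states. The detector is described by a Markov kernel $x\mapsto\rho_x\in\mathcal P(\mathbb R^d)$, so that a signal $\sigma\in\mathcal P(\mathcal X)$ is observed as $\nu_\sigma:=\int\rho_x\,d\sigma(x)$. Given $p\ge1$ and measured data $\nu\in\mathcal P_p(\mathbb R^d)$, the optimal transport (OT) unfolding problem is

$$
\min_{\sigma\in\mathcal P(\mathcal X)}W_p^p(\nu_\sigma,\nu).\tag{1.1}
$$

It is called *feasible* if the infimum is finite.

Craig, Faktor, and Nachman [3] established the well-posedness of (1.1). Their uniqueness theorem [3, Theorem 1.2] assumes $p>1$ and $\nu\ll\mathcal L^d$. They observe that it is enough for $\nu$ to vanish on sets of dimension $d-1$, and they show that uniqueness can fail for a Dirac mass. This leaves undecided all other data that charge lower dimensional sets. They also leave open the stability of solutions, the case $p=1<d$ for deterministic noise, and the convergence of their discretization.

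We replace absolute continuity by a condition that is both necessary and sufficient, and we address these three questions.

### 1.1. Relation to Previous Work

For deterministic noise, Li, Oprea, Wang, and Yang [12] described a minimizer of (1.1) by projecting the data onto the range of the forward map. General kernels were treated in [3]. There, uniqueness comes from the strict convexity of $W_p^p(\cdot,\nu)$, which holds when optimal plans from $\nu$ are induced by maps [14, Proposition 7.19].

A second line of work asks when optimal plans are maps. Gangbo and McCann [6] gave sufficient conditions for strictly convex costs. For the quadratic cost, Gigli [7] found the exact condition, using Zajíček's theorem [16] on the singular sets of convex functions. Thus the equivalence (c)$\Leftrightarrow$(d) in Theorem 1.1 below is Gigli's when $p=2$, and it is a routine adaptation when $p>2$. To our knowledge, the case $1<p<2$, where Gigli's condition turns out to be insufficient, is new. So is the necessity of the condition for uniqueness in (1.1).

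A third line concerns quantitative stability. Carlier, Delalande, and Mérigot [2] bounded the mean oscillation of the gradient of a convex function and deduced sharp stability of the pushforward by a fixed optimal map. Building on this, Mérigot [13] and Ford [5] proved sharp stability and coercivity estimates for quadratic transport between prescribed marginals. Ford works under the hypothesis (DIM) below. Our Lemma 2.4, and Proposition 3.1 for $p=2$, are variants of [5, Theorem 2.2 and Lemma 2.4], and both of our exponents for $p=2$ occur in his estimates. What we add is the case of a target selected by (1.1), and all exponents $p>1$. For $p<2$ the potentials are not semiconcave, and we use a multiscale argument. For the stability of $W_p$-optimal maps from densities bounded above and below on a convex set, see [11, Appendix A].

Finally, Wasserstein projections are known to be stable for convex order constraints [1, 9] and for sets that are convex along generalized geodesics [4]. The range of a Markov kernel is in general of neither type.

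### 1.2. Main Results

We use two assumptions on the noise model from [3].

**Assumption (CTY).** The map $x\mapsto\rho_x$ is narrowly continuous.

**Assumption (INJ).** The map $\sigma\mapsto\nu_\sigma$ is injective on the set of minimizers of (1.1).

Our condition on the data involves two kinds of sets. A *DC hypersurface* is a set which, in suitable orthonormal coordinates, is the graph of $f_1-f_2$ with $f_1,f_2:\mathbb R^{d-1}\to\mathbb R$ convex. For $d=1$ it is a point.

A function $u:\mathbb R^d\to\mathbb R$ is *semiconcave* if $u-\Lambda|\cdot|^2$ is concave for some $\Lambda\geq0$. Its *supergradients* at $y$ are the vectors $\xi$ such that $u(y')\le u(y)+\xi\cdot(y'-y)+\Lambda|y'-y|^2$ for all $y'$. For $1<p<2$, we call a compact set $E$ *$p$-flat* if there are a constant $C$ and a semiconcave $u$, with a nonzero supergradient at each point of $E$, such that

$$
|u(y)-u(y')|\le C|y-y'|^p\qquad\text{for all }y,y'\in E.\tag{1.2}
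$$

The basic example is a compact set on which $|y_d-y_d'|\le C|y-y'|^p$.

**Assumption (NUL$_p$).** The measure $\nu$ vanishes on every DC hypersurface and, if $p<2$, on every $p$-flat set.

**Theorem 1.1.** *Let $p>1$ and $\nu\in\mathcal P_p(\mathbb R^d)$. The following are equivalent.*

- *(a) For every $\mathcal X$ and $\rho$ such that (1.1) is feasible and (INJ) holds, (1.1) has at most one minimizer.*
- *(b) For $\mathcal X=\{0,1\}$ and all $\rho_0\ne\rho_1$ in $\mathcal P_p(\mathbb R^d)$, (1.1) has at most one minimizer.*
- *(c) Every $W_p$-optimal plan from $\nu$ to a measure in $\mathcal P_p(\mathbb R^d)$ is induced by a map.*
- *(d) Assumption (NUL$_p$) holds.*

Thus, when (NUL$_p$) fails, uniqueness already fails for a noise model with two states. Such a model satisfies all the hypotheses that [3] places on $\rho$.

To compare exponents, let $\mathcal U_p$, for $p\ge1$, be the set of compactly supported $\nu$ satisfying (a).

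**Theorem 1.2.**

- *(i) A measure that vanishes on all Lipschitz hypersurfaces satisfies (NUL$_p$) for every $p>1$.*
- *(ii) We have $\mathcal U_1=\emptyset$, $\ \mathcal U_p\subseteq\mathcal U_q$ for $p<q$, and $\mathcal U_p=\mathcal U_2$ for $p\ge2$.*
- *(iii) If $d\ge2$ and $1<p<2$, there is a measure $\nu$, supported on a compact set of Hausdorff dimension less than $d-1$, such that $\nu\in\mathcal U_q$ if and only if $q>p$.*

By (i), Theorem 1.1 contains the uniqueness theorem of [3] and its extension noted there. Figure 1 summarizes the classification.

| Exponent | Data for which uniqueness holds for all injective noise models |
|---|---|
| $p=1$ | none |
| $1<p<2$ | those vanishing on DC hypersurfaces and on $p$-flat sets |
| $p\ge2$ | those vanishing on DC hypersurfaces |

*Figure 1. Exact conditions for uniqueness. For $d\ge2$, the class increases strictly with $p\in(1,2]$.*

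For *transport map noise*, $\rho_x=\delta_{\Phi(x)}$, the exponent plays no role. The next result includes the case $p=1$, $d>1$ left open in [3].

**Theorem 1.3.** *Let $p\ge1$, let $\Phi:\mathcal X\to\mathbb R^d$ be Borel and injective, and let $\nu\in\mathcal P_p(\mathbb R^d)$ vanish on DC hypersurfaces. Then $\nu$-a.e. $y$ has a unique nearest point $\pi(y)$ in $\overline{\Phi(\mathcal X)}$. For $\rho_x=\delta_{\Phi(x)}$, problem (1.1) has a minimizer if and only if $\pi(y)\in\Phi(\mathcal X)$ for $\nu$-a.e. $y$. In that case the only minimizer is $(\Phi^{-1}\circ\pi)\#\nu$.*

We turn to stability. Let $\nu'$ and $\rho'$ be perturbed data and a perturbed kernel on $\mathcal X$, and set

$$
\nu'_\sigma:=\int\rho'_x\,d\sigma(x),\qquad\delta:=W_p(\nu,\nu'),\qquad\eta:=\sup_xW_p(\rho_x,\rho_x').
$$

An *$\varepsilon$-minimizer* is a measure whose loss is within $\varepsilon$ of the infimum. All balls $B(y,r)$ are closed.

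**Assumption (DIM).** There are $M>0$ and $\beta\in(0,1]$ such that $\nu(B(y,r))\le Mr^{d-1+\beta}$ for all $y$ and $r>0$.

**Assumption (MOM).** There are $k\in(p,\infty]$ and $R\ge1$ such that $|y|$ has $L^k$ norm at most $R$ under each of $\nu,\nu',\rho_x,\rho_x'$.

Set $b:=\beta$ if $k=\infty$, and $b:=\beta(k-p)/(k+d)$ otherwise.

**Theorem 1.4.** *Let $p>1$ and assume (DIM) and (MOM). If $\sigma$ minimizes (1.1) and $\sigma'$ is an $\varepsilon$-minimizer for $(\rho',\nu')$, then*

$$
W_p(\nu_\sigma,\nu'_{\sigma'})\le C\Big(\delta^{\frac b{p+b}}+(\eta+\varepsilon)^{\frac b{p(1+b)}}\Big),\tag{1.3}
$$

*where $C$ depends only on $d,p,\beta,M,k,R$. When $k=\infty$, none of the exponents of $\delta$, $\eta$, $\varepsilon$ can be increased, for any $d$, $p$, $\beta$.*

For a bounded density and bounded supports, the two exponents are $1/(p+1)$ and $1/(2p)$. No regularity is asked of $\nu'$, $\rho$, or $\rho'$, so all three may be empirical. The estimate concerns $\nu_\sigma$ because no bound on $\sigma$ itself is uniform in the kernel: consider two states with $\rho_0=\nu$ close to $\rho_1=\nu'$.

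Lastly, we consider the entropic scheme of [3], recalled in §4, with $N_1$ states, $N_2$ simulated measurements, $N_3$ data points, and regularization parameter $\varepsilon_0$.

**Corollary 1.5.** *Under the hypotheses of Theorem 1.4 on $p,\nu,\nu',\rho,\rho'$ and $\sigma$, the solution $\sigma'$ of the discrete entropic problem satisfies (1.3) with $\varepsilon=\varepsilon_0\log(N_1N_2N_3)$. Suppose also that $\mathcal X$ is compact and that (CTY) and (INJ) hold. If $\delta,\eta,\varepsilon\to0$ with $k$ and $R$ fixed, then $\sigma'\to\sigma$ narrowly.*

### 1.3. Future work

We do not know the optimal exponents in Theorem 1.4 when $k<\infty$. Also, Theorem 1.1 concerns all noise models at once. A particular kernel may give uniqueness for more data, and it would be useful to know which kernels do so for atomic data.

### 1.4. Outline

In §2 we prove Theorems 1.1–1.3. In §3 we prove Theorem 1.4 and give the examples showing that it is sharp. In §4 we treat the discrete scheme.

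## 2. Uniqueness for OT Unfolding

Write $c(v)=|v|^p$. We use the following standard facts.

- **(F1)** An optimal plan $\gamma$ of finite cost has $c$-cyclically monotone support. Any nonnegative measure bounded by a multiple of $\gamma$ is optimal between its own marginals [15, Theorems 4.6 and 5.10].
- **(F2)** For measures $\mu_1,\mu_2$ of equal finite mass on a compact set $K$, there is $\psi\in C(K)$ such that the optimal cost equals $\int\varphi\,d\mu_1+\int\psi\,d\mu_2$, with $\varphi$ as in (2.1) below [15, Theorem 5.10].
- **(F3)** $W_p^p(\nu_\sigma,\nu'_\sigma)\le\int W_p^p(\rho_x,\rho_x')\,d\sigma(x)$ [15, Theorem 4.8].
- **(F4)** The points at which a convex function on $\mathbb R^d$ is not differentiable are covered by countably many DC hypersurfaces [16]. By localization, the same holds for locally semiconcave functions.

For a nonempty compact $K\subset\mathbb R^d$ and $\psi\in C(K)$, define

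$$
\varphi(y):=\min_{z\in K}\{c(y-z)-\psi(z)\},\qquad g(y,z):=c(y-z)-\psi(z)-\varphi(y)\ge0.\tag{2.1}
$$

Let $\Sigma$ be the $\sigma$-compact set of $y$ for which $g(y,\cdot)$ has at least two zeros in $K$.

For $1<p<2$, the Hessian of $c$ is unbounded near the origin. Given $\theta\in(0,1]$, set $c_\theta:=c+\chi_\theta(1-c)$, where $\chi_\theta$ is smooth, takes values in $[0,1]$, equals $1$ near $0$, and is supported in $B(0,\theta/2)$. Then $c_\theta\ge c$, with equality outside $B(0,\theta/2)$, and $c_\theta$ is $C^2$ with bounded Hessian. Define $\varphi_\theta$ and $g_\theta$ by (2.1) with $c_\theta$ in place of $c$. The function $\varphi_\theta$ is semiconcave, $\varphi_\theta\geq\varphi$, and

$$
\varphi_\theta(y)=\varphi(y)\quad\text{if }g(y,z)=0\text{ for some }z\text{ with }|y-z|\ge\theta.\tag{2.2}
$$

For any such $z$, the vector $\nabla c(y-z)$ is a supergradient of $\varphi_\theta$ at $y$.

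### 2.1. Characterization of the data

We first reduce uniqueness to a property of optimal plans. We then show that (NUL$_p$) is sufficient and necessary for this property.

**Proposition 2.1.** *Statements (a), (b), and (c) of Theorem 1.1 are equivalent.*

*Proof.* Assume (c). Let $\sigma_0,\sigma_1$ be minimizers, and let $\gamma_i$ be optimal from $\nu$ to $\nu_{\sigma_i}$. The plan $(\gamma_0+\gamma_1)/2$ has target $\nu_{(\sigma_0+\sigma_1)/2}$ and its cost is the minimum in (1.1), so it is optimal. It is therefore induced by a map, which forces $\gamma_0=\gamma_1$. Now (INJ) gives (a). Clearly (a) implies (b).

Assume (b). Then $\nu$ has no atom $y_0$. Otherwise, take $\rho_0,\rho_1=\delta_{y_0\pm e_1}$. Sending every point to a nearest one of $y_0\pm e_1$ gives a minimizer, and the atom may be sent to either.

Suppose that some optimal plan $\gamma$, with disintegration $d\gamma_y(z)\,d\nu(y)$ and cost $V$, is not induced by a map. Then there is a ball $A$ such that $0<\gamma_y(A)<1$ on a set of positive $\nu$-measure. Since $\nu$ is atomless, this set contains disjoint sets $S_1,S_2$ of positive measure. The functions

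$$
\mathbf 1_{S_i}(y)\big(\mathbf 1_A(z)-\gamma_y(A)\big),\qquad i=1,2,
$$

are linearly independent in $L^\infty(\gamma)$. Hence some nonzero combination $F$ of them satisfies $|F|\le1$ and $\int F\,c(y-z)\,d\gamma=0$. For $|t|\le1$, the plan $\gamma^t:=(1+tF)\gamma$ has first marginal $\nu$ and cost $V$, and it is optimal by (F1).

Let $\mu_t$ be the image of $\gamma^t$ under $(y,z)\mapsto(y+z)/2$. It lies within distance $V^{1/p}/2$ of both marginals of $\gamma^t$. The triangle inequality therefore gives $W_p(\nu,\mu_t)=V^{1/p}/2$ for all $t$.

The midpoint map is injective on $\operatorname{supp}\gamma$, by the classical non-crossing argument. Indeed, if $(y,z)$ and $(y',z')$ have the same midpoint, put $v=y-z$ and $v'=y'-z'$. Then $y-z'=y'-z=(v+v')/2$, so (F1) gives $c(v)+c(v')\le2c((v+v')/2)$, and $v=v'$ by strict convexity.

It follows that $\mu_{-1}\ne\mu_1$. Since $\mu_t$ is affine in $t$, every $\sigma$ is a minimizer for the kernel $\rho_0=\mu_{-1}$, $\rho_1=\mu_1$. This contradicts (b). ∎

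**Proposition 2.2.** *Statement (d) implies (c).*

*Proof.* Suppose an optimal plan from $\nu$ is not induced by a map. Then neither is its restriction to $K\times K$ for a large ball $K$. By (F1) and (F2), this restriction is concentrated on $\{g=0\}$ for some $\psi\in C(K)$, so $\nu(\Sigma)>0$. It therefore suffices to cover $\Sigma$ by countably many of the sets in (NUL$_p$).

If $p\ge2$, then $\varphi$ is locally semiconcave. Since $\nabla c$ is injective, $\varphi$ is not differentiable at any point of $\Sigma$, and (F4) applies.

Let $p<2$ and $y\in\Sigma$. If $g(y,\cdot)$ has two zeros different from $y$, then $\varphi_{1/j}$ has two supergradients at $y$ for large $j$. Such points are covered by (F4). Otherwise $y$ belongs to one of the compact sets

$$
E_j:=\{y\in K:\ g(y,y)=0,\text{ and }g(y,z)=0\text{ for some }z\in K\text{ with }|y-z|\ge1/j\}.
$$

On $E_j$ we have $\varphi_{1/j}=\varphi=-\psi$, and $\varphi_{1/j}$ has the nonzero supergradient $\nabla c(y-z)$. For $y,y'\in E_j$,

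$$
\varphi(y')\le c(y'-y)-\psi(y)=|y'-y|^p+\varphi(y).
$$

By symmetry, (1.2) holds with $u=\varphi_{1/j}$. Thus $E_j$ is $p$-flat. ∎

**Proposition 2.3.** *Statement (c) implies (d).*

*Proof.* Suppose (d) fails. We will find a compact set $S$ with $\nu(S)>0$, a function $U\in C(S)$, and a bounded set $\Gamma\subset S\times\mathbb R^d$ with at least two points above each $y\in S$, such that

$$
U(y')-U(y)\le c(y'-z)-c(y-z)\qquad\text{for all }(y,z)\in\Gamma,\ y'\in S.\tag{2.3}
$$

This contradicts (c), as follows. Let $K$ be a ball containing the second projection of $\Gamma$, and set $\psi(z)=\min_{y'\in S}\{c(y'-z)-U(y')\}$. Then $\varphi\ge U$ on $S$. For $(y,z)\in\Gamma$, (2.3) gives $\psi(z)=c(y-z)-U(y)$, so $g(y,z)=0$. Hence $S\subseteq\Sigma$.

Let $T_0(y)$ and $T_1(y)$ be the lexicographically smallest and largest zeros of $g(y,\cdot)$. These maps are Borel, since $g$ is continuous and $K$ is compact. The plan $\gamma=\frac12\sum_i(\mathrm{id},T_i)\#\nu$ is not induced by a map. It is optimal, because $\varphi\in L^1(\nu)$ and any $\gamma'$ with the same marginals costs $\int g\,d\gamma'\ge0$ more.

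It remains to construct $S$, $U$, and $\Gamma$.

*Case 1: $\nu$ charges the graph of $f_1-f_2$.* Let $S$ be a compact subset of the graph of positive measure. The concave function $U(a,t)=-\max\{f_1(a),f_2(a)+t\}$ has, at each point of $S$, supergradients with last coordinates $0$ and $-1$. Let $\Gamma$ consist of the pairs $(y,z)$ with $y\in S$ such that $\nabla c(y-z)$ is a supergradient of $U$ at $y$. Since $\nabla c$ is a homeomorphism of $\mathbb R^d$, this set is bounded and has at least two points above each $y\in S$. The concavity of $U$ and the convexity of $c$ give (2.3).

*Case 2: $p<2$ and $\nu$ charges a $p$-flat set $S$.* Let $u,\Lambda,C$ be as in the definition, and choose nonzero supergradients $\xi(y)$, $y\in S$. These are bounded. For $\tau\in(0,1]$, define $z(y)\ne y$ by $\nabla c(y-z(y))=\tau\xi(y)$. As $p<2$, the function $c$ is strongly convex on bounded sets. So there is $\kappa>0$, independent of $\tau$, with

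$$
c(y'-z(y))-c(y-z(y))\ge\tau\xi(y)\cdot(y'-y)+\kappa|y'-y|^2\qquad(y,y'\in S).
$$

Choose $\tau$ with $\tau\Lambda\le\kappa$ and $\tau C\le1$, and put $U=\tau u$. Then (2.3) holds for the pairs $(y,z(y))$ by the last display, and for the pairs $(y,y)$ by (1.2). Let $\Gamma$ consist of both families. ∎

*Proof of Theorem 1.1.* Combine Propositions 2.1–2.3. ∎

### 2.2. Dependence on the exponent

We now show that the $p$-flat sets cannot be dropped from (NUL$_p$). The following lemma, which is used again in §3, is a variant of [2, Corollary 2.2] and [5, Theorem 2.2]. For a function $f$ on $\mathbb R^n$, let

$$
A_rf(a):=\frac1{|B(a,r)|}\int_{B(a,r)}f\,d\mathcal L^n-f(a).
$$

**Lemma 2.4.** *Let $f:\mathbb R^n\to\mathbb R$ be convex.*

- *(i) If $\xi\in\partial f(a)$ and $|a'-a|\le r/2$, then $0\le f(a')-f(a)-\xi\cdot(a'-a)\le2^nA_rf(a)$.*
- *(ii) If a measure $m$ satisfies $m(B(a,r))\le Mr^{n-1+\beta}$ for all $a$ and $r$, then for $0<r\le1$,*

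$$
\int_{B(0,1)}A_rf\,dm\le C_nMr^{1+\beta}\operatorname{osc}_{B(0,7)}f.
$$

*Proof.* The operator $A_r$ annihilates affine functions. In (i) we may therefore assume $f\ge0=f(a)$ and $\xi=0$. Then $f(a')$ is at most the mean of $f$ on $B(a',r/2)\subset B(a,r)$, which is at most $2^nA_rf(a)$.

For (ii), let $|a'-a|\le r$. Subtracting a supporting affine function at $a'$ and applying (i) on $B(a',2r)\supset B(a,r)$ gives $A_rf(a)\le2^nA_{4r}f(a')$. Average over $a'\in B(a,r)$, integrate in $a$, and use Fubini's theorem. If $\chi\geq0$ is smooth, equal to $1$ on $B(0,2)$, and supported in $B(0,3)$, we obtain

$$
\int_{B(0,1)}A_rf\,dm\le C_nMr^{\beta-1}\int\chi\,A_{4r}f\,d\mathcal L^n=C_nMr^{\beta-1}\int(f-f(0))\,A_{4r}\chi\,d\mathcal L^n.
$$

Finally, $A_{4r}\chi$ is supported in $B(0,7)$ and bounded by $C_nr^2$. ∎

*Proof of Theorem 1.2.* If $S$ is $q$-flat, with $1<q<2$, then at each $y\in S$ a nonzero supergradient $\xi=\xi(y)$ satisfies

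$$
\xi\cdot(y'-y)\ge-C|y'-y|^q\qquad\text{for all }y'\in S,\tag{2.4}
$$

with $C$ independent of $y$. This follows from (1.2), semiconcavity, and the boundedness of $S$.

(i) Split a $q$-flat set into countably many pieces, on each of which $|\xi(y)-\xi_0|\le|\xi_0|/4$ and $C\operatorname{diam}^{q-1}\le|\xi_0|/4$ for some fixed $\xi_0\neq0$. By (2.4) and symmetry, $|\xi_0\cdot(y'-y)|\le|\xi_0||y'-y|/2$ on each piece, so the piece lies in a Lipschitz graph. DC hypersurfaces are locally Lipschitz graphs as well.

(ii) For $1<p<q<2$, every $q$-flat set is $p$-flat. So the claims for $p>1$ follow from Theorem 1.1.

For $p=1$, let $\rho_0$ be the translate of $\nu$ by $e_1$, and let $\rho_1$ be the average of $\nu$ and its translate by $2e_1$. These measures differ, since $\hat\rho_1(\zeta)=\cos(\zeta_1)\hat\rho_0(\zeta)$. Every mixture of them is obtained from $\nu$ by moving mass in the direction $e_1$ by an average distance $1$. Its $W_1$ distance to $\nu$ is thus at most $1$, and it is at least $1$ by comparison of means. Hence every $\sigma$ is a minimizer.

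(iii) We use a self-affine Cantor set, in the spirit of classical examples on approximate differentiability such as [10].

*Step 1: construction.* Let $N\ge3$ be an integer, $\lambda=1/(8dN)$, and $T=\operatorname{diag}(\lambda,\dots,\lambda,\lambda^p)$. Define a set of digits

$$
\mathcal D=\big\{(a,h(a)):a\in\{-N,\dots,N\}^{d-1}\big\},
$$

where $h(\pm2e_1)=1$, $h(\pm3e_1)=-1$, and $h=0$ otherwise. Then $0\in\mathcal D$. The convex hull of $\mathcal D$ contains $\pm e_1,\dots,\pm e_d$, and hence $B(0,d^{-1/2})$.

Let $E$ be the set of sums $y=\sum_{j\ge0}T^jv_j$ with $v_j\in\mathcal D$, and let $\nu$ be the law of $y$ when the digits are independent and uniform. Digits have norm at most $N\sqrt d$. So if $y$ and $y'$ share the digits with index less than $j$, then

$$
y'-y=T^j(v_j'-v_j+e),\qquad|e|\le\frac1{2\sqrt d}.\tag{2.5}
$$

If also $v_j\ne v'_j$, then $|y'-y|\ge\lambda^j/2$ and $|y'_d-y_d|\le3\lambda^{pj}$. Thus $E$ is $p$-flat, with $u(y)=y_d$, and $\nu\notin\mathcal U_q$ for $q\le p$.

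The same bounds show that $E$ has dimension $\alpha$ and that $\nu(B(y,r))\le Cr^\alpha$, where

$$
\alpha=(d-1)\frac{\log(2N+1)}{\log(8dN)}<d-1.
$$

Fix $N$ so large that $\beta:=\alpha-d+2>p-1$.

*Step 2: a criterion for null sets.* Let $q>p$ and let $S\subset E$ be Borel. Suppose that for $\nu$-a.e. $y\in S$, (2.4) holds for some $\xi\ne0$ and $C$, both depending on $y$. We claim that $\nu(S)=0$.

By martingale convergence, for a.e. $y\in S$ the conditional probability of $S$ given $v_0,\dots,v_{j-1}$ tends to $1$. So for large $j$, every digit occurs as $v_j'$ for some $y'\in S$ sharing the earlier digits of $y$. Moreover, a.e. $y$ has $v_j=0$ for infinitely many $j$. For such a large $j$, choose $v'_j$ with $T^j\xi\cdot v_j'\le-|T^j\xi|/\sqrt d$. By (2.5),

$$
\xi\cdot(y'-y)\le-\frac{|T^j\xi|}{2\sqrt d}\le-\frac{|\xi|\lambda^{pj}}{2\sqrt d},\qquad\text{while}\qquad|y'-y|^q\le C\lambda^{qj}.
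$$

This contradicts (2.4) as $j\to\infty$, proving the claim. In particular, $\nu$ vanishes on all $q$-flat sets with $p<q<2$.

*Step 3: DC hypersurfaces.* Let $S$ be the intersection of $E$ with the graph of $f_1-f_2$ in some orthonormal coordinates. The projection onto the first $d-1$ of these coordinates is bi-Lipschitz on $S$. Hence the image $m$ of $\nu|_S$ satisfies $m(B(a,r))\le Cr^{d-2+\beta}$.

Fix $q\in(p,1+\beta)$. Lemma 2.4(ii), applied with $n=d-1$ on finitely many unit balls, shows that $\sum_{j\ge0}2^{qj}A_{2^{-j}}f_i$ is $m$-integrable, and hence finite $m$-a.e. By Lemma 2.4(i), for $m$-a.e. $a$ and $\xi_i\in\partial f_i(a)$,

$$
f_i(a')-f_i(a)-\xi_i\cdot(a'-a)=O(|a'-a|^q)\qquad\text{as }a'\to a.
$$

As $S$ is bounded, (2.4) holds at $\nu$-a.e. $y\in S$ with $\xi=(\xi_2-\xi_1,1)$. Step 2 gives $\nu(S)=0$. Thus (NUL$_q$) holds for every $q>p$, and Theorem 1.1 completes the proof. ∎

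### 2.3. Transport map noise

*Proof of Theorem 1.3.* Let $F=\overline{\Phi(\mathcal X)}$. The function $\operatorname{dist}(\cdot,F)^2$ is semiconcave, and it is not differentiable where the nearest point is not unique. By (F4), $\pi$ is defined $\nu$-a.e.

Every plan from $\nu$ to $\Phi\#\sigma$ costs at least $V:=\int\operatorname{dist}(y,F)^p\,d\nu<\infty$. Choose $x_j$ with $\{\Phi(x_j)\}$ dense in $F$, and send $y$ to the first $\Phi(x_j)$ within distance $\operatorname{dist}(y,F)+\tau$. Letting $\tau\to0$ shows that $V$ is the infimum in (1.1).

The only plan from $\nu$ into $F$ with cost $V$ is $(\mathrm{id},\pi)\#\nu$. So $\sigma$ is a minimizer if and only if $\Phi\#\sigma=\pi\#\nu$. The result follows because $\Phi(\mathcal X)$ is Borel and $\Phi$ has a Borel inverse on it [8, Corollary 15.2]. ∎

## 3. Stability of OT Unfolding

Throughout this section, $p>1$ and $p^*=p/(p-1)$. We compare two destinations $z,z'$ of a point $y$ by means of

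$$
w(y,z,z'):=\begin{cases}|z-z'|^{p-1},&p<2,\\ |\nabla c(y-z)-\nabla c(y-z')|,&p\ge2.\end{cases}
$$

For all $y,\bar y,z,z'$,

$$
|z-z'|^{p-1}\le Cw(y,z,z'),\qquad|\nabla c(\bar y-z)-\nabla c(\bar y-z')|\le C\big(w(y,z,z')+|\bar y-y|^{p-1}\big).\tag{3.1}
$$

For $p<2$, this holds because $\nabla c$ is $(p-1)$-Hölder. For $p\ge2$, it follows from Young's inequality and the fact that $|\nabla c(v)-\nabla c(v')|$ is comparable to $|v-v'|(|v|+|v'|)^{p-2}$.

### 3.1. Uniform convexity of the loss

We begin with a quantitative form of Proposition 2.2.

**Proposition 3.1.** *Let $K=B(0,1)$, $\psi\in C(K)$, and $0<h\le1$, and let $m$ be a measure satisfying the bound in (DIM). There is a Borel function $\omega\ge0$ with $\int_K\omega\,dm\le CMh^\beta$ such that*

$$
w(y,z,z')^{p^*}\le C\,\frac{g(y,z)+g(y,z')}h+\omega(y)\qquad\text{for all }y,z,z'\in K.
$$

*The constant $C$ depends only on $d,p,\beta$.*

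*Proof. Step 1: smooth costs.* Let $\tilde c$ be a fixed $C^2$ function with bounded Hessian. Define $\tilde\varphi,\tilde g$ by (2.1), for the cost $\tilde c$ and any compact $K\subset B(0,3)$. For $\Lambda$ depending only on $\tilde c$, the functions $f_z(y)=\Lambda|y|^2-\tilde c(y-z)+\psi(z)$ are convex, and they are uniformly Lipschitz on $B(0,7)$. Let $f=\max_zf_z$.

Suppose $\tilde g(y,z)=0$. Then $\xi:=\nabla f_z(y)\in\partial f(y)$. For $z'\in K$, the vector $\zeta:=\nabla f_{z'}(y)$ satisfies $f(y')\ge f(y)-\tilde g(y,z')+\zeta\cdot(y'-y)$ for all $y'$. Take $y'-y$ of length $r/2$ in the direction $\zeta-\xi$. Lemma 2.4(i) gives

$$
|\nabla\tilde c(y-z)-\nabla\tilde c(y-z')|\le\frac{2\tilde g(y,z')}r+\frac{2^{d+1}A_rf(y)}r.\tag{3.2}
$$

By Lemma 2.4(ii), for $r\le1$ the $m$-integral of the last term over $B(0,1)$ is at most $CMr^\beta$.

If $p\ge2$, choose $\tilde c=c$ near $B(0,2)$ and $r=h$. Compare each of $z,z'$ with a zero of $g(y,\cdot)$ using (3.2). Since $w^{p^*}\le Cw$ on $K^3$, the proposition follows. From now on, $p<2$.

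*Step 2: displacements of order one.* Fix $\theta\in(0,1/4]$ such that $|\nabla c(v)-\nabla c(v')|\le1/4$ whenever $|v-v'|\le4\theta$. Let $K$ be any compact set, $Q$ a ball of radius $\theta$, and $r>0$. We claim that there is $\omega_Q\geq0$ with $\int_Q\omega_Q\,dm\le CMr^\beta$ such that

$$
|z-z'|\le Cg(y,z')/r+\omega_Q(y)\tag{3.3}
$$

whenever $y\in Q$, $g(y,z)=0$, and $1\le\max\{|y-z|,|y-z'|\}\le2$.

If $r>\theta$, take $\omega_Q=4$. So let $r\le\theta$, and center $Q$ at the origin. We may replace $K$ by $K\cap B(0,3)$, since this does not change $\varphi$ at the points $y$ under consideration.

If both $|y-z|$ and $|y-z'|$ are at least $\theta$, then $g_\theta(y,z)=0$ and $g_\theta(y,z')=g(y,z')$ by (2.2). In this case (3.3) follows from (3.2) with $\tilde c=c_\theta$ and the strong convexity of $c$ on $B(0,2)$.

For the remaining case, let $z_0=0$ and let $z_1,\dots,z_J$ be a $\theta$-net of $\{1\le|z|\le2\}$. One of $z,z'$ lies in $B(z_0,2\theta)$, and the other lies in some $B(z_j,2\theta)$ with $j\ge1$. Let $\varphi^j$ be the minimum in (2.1) taken over $K\cap B(z_j,2\theta)$, discarding empty sets. If $g(y,z')>r$, then $|z-z'|\le4\le4g(y,z')/r$. Otherwise $\varphi^0(y)$ and $\varphi^j(y)$ both lie in $[\varphi(y),\varphi(y)+r]$, so $y$ belongs to

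$$
S_j:=\{y\in Q:|\varphi^j(y)-\varphi^0(y)|\le r\}.
$$

It thus suffices to add $4\sum_{j\ge1}\mathbf 1_{S_j}$ to $\omega_Q$ and to prove $m(S_j)\le CMr^\beta$.

By the choice of $\theta$, each function $\varphi^i(y)-\nabla c(-z_i)\cdot y$ is $\frac14$-Lipschitz on $B(0,2\theta)$. Also $\nabla c(-z_0)=0$ and $1\le|\nabla c(-z_j)|\le4$. So on this ball, $\varphi^j-\varphi^0$ is $5$-Lipschitz and increases at rate at least $\frac12$ in a fixed direction. On the $r$-neighborhood $S_j^r$ of $S_j$ we have $|\varphi^j-\varphi^0|\le6r$, so Fubini's theorem gives $|S_j^r|\le Cr$. Therefore

$$
m(S_j)\le Cr^{-d}\int_{S_j^r}m(B(y,r))\,dy\le CMr^\beta.
$$

*Step 3: summation over scales.* Return to $K=B(0,1)$. For $s=2^{-i}$, $i\ge0$, dilate space by $1/s$ and multiply $\psi$ by $s^{-p}$. This multiplies $g$ by $s^{-p}$ and $M$ by $s^{d-1+\beta}$. Cover $B(0,1/s)$ by $Cs^{-d}$ balls of radius $\theta$, apply Step 2 to each with $r=hs^{1-p}$, and scale back. We obtain

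$$
|z-z'|\le Cg(y,z')/h+\omega_s(y)
$$

whenever $g(y,z)=0$ and $s\le\max\{|y-z|,|y-z'|\}\le2s$, where

$$
\int_K\omega_s\,dm\le Cs\cdot s^{-d}\cdot Ms^{d-1+\beta}(hs^{1-p})^\beta=CMh^\beta s^{\beta(2-p)}.
$$

Since $p<2$, these bounds are summable over $i$. Hence $|z-z'|\le Cg(y,z')/h+\sum_s\omega_s(y)$ whenever $g(y,z)=0$. For general $z,z'$, compare each with a zero of $g(y,\cdot)$ and use $w^{p^*}=|z-z'|^p\le C|z-z'|$. ∎

Integrating this estimate gives uniform convexity. From here on, constants may also depend on $M,k,R$.

**Proposition 3.2.** *Let $Y,Z,Z'$ be random vectors with laws $\nu,\mu,\mu'$ and $L^k$ norms at most $R$, where $\nu$ satisfies (DIM). Set*

$$
\Delta:=\mathbb Ec(Y-Z)+\mathbb Ec(Y-Z')-2W_p^p\Big(\nu,\frac{\mu+\mu'}2\Big)\ge0.
$$

*Then $\mathbb E\,w(Y,Z,Z')^{p^*}\le C\Delta^{b/(1+b)}$.*

*Proof.* The sum $\gamma$ of the laws of $(Y,Z)$ and $(Y,Z')$ costs exactly $\Delta$ more than the optimum for its marginals. For $L\ge1$, let $\gamma_L$ be the part of $\gamma$ coming from the event $\Omega_L=\{|Y|,|Z|,|Z'|\le L\}$. Its cost exceeds the optimum for its own marginals by at most $\Delta$, since any improvement of $\gamma_L$ improves $\gamma$. By (F2), there is $\psi\in C(B(0,L))$ with $\int g\,d\gamma_L\le\Delta$.

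Dilate by $1/L$ and apply Proposition 3.1. Both $w^{p^*}$ and $g$ scale with degree $p$, and $M$ grows by a factor of at most $L^d$. Hence

$$
\mathbb E[w^{p^*};\Omega_L]\le C\big(\Delta/h+L^{p+d}h^\beta\big),\qquad0<h\le1.
$$

If $k=\infty$, take $L=R$. If $k<\infty$, the bound $w^{p^*}\le C\max\{|Y|,|Z|,|Z'|\}^p$ gives $\mathbb E[w^{p^*};\Omega_L^c]\le CL^{p-k}$, and we take $L=h^{-\beta/(k+d)}$. In both cases $\mathbb Ew^{p^*}\le C(\Delta/h+h^b)$.

For $0<\Delta\le1$ choose $h=\Delta^{1/(1+b)}$, and for $\Delta=0$ let $h\to0$. For $\Delta>1$ the claim follows from $\mathbb Ew^{p^*}\le C$. ∎

### 3.2. Stability of minimizers

*Proof of (1.3).* By (F3), $W_p(\nu_\tau,\nu'_\tau)\le\eta$ for every $\tau\in\mathcal P(\mathcal X)$, and all distances involved are at most $2R$. So $\sigma'$ is an $(\varepsilon+C\eta)$-minimizer for $(\rho,\nu')$, and replacing $\nu'_{\sigma'}$ by $\nu_{\sigma'}$ changes the left side of (1.3) by at most $\eta\le 2R$. We may therefore assume $\rho'=\rho$.

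Let $\mu=\nu_\sigma$ and $\mu'=\nu_{\sigma'}$. By gluing, choose random vectors such that $(Y,Z)$, $(Y,Y')$, and $(Y',Z')$ are optimal couplings of $(\nu,\mu)$, $(\nu,\nu')$, and $(\nu',\mu')$. Put

$$
H(y):=c(y-Z')-c(y-Z),\qquad D:=\mathbb E\,w(Y,Z,Z')^{p^*}.
$$

Comparing $\sigma$ with $(\sigma+\sigma')/2$ gives $W_p^p(\nu,(\mu+\mu')/2)\ge\mathbb Ec(Y-Z)$, so $\Delta\le\mathbb EH(Y)$. Comparing $\sigma'$ with $\sigma$ gives $\mathbb Ec(Y'-Z')\le W_p^p(\nu',\mu)+\varepsilon$, so $\mathbb EH(Y')\le\varepsilon$.

By (3.1), applied along the segment from $Y$ to $Y'$,

$$
|H(Y)-H(Y')|\le C|Y-Y'|\big(w(Y,Z,Z')+|Y-Y'|^{p-1}\big).
$$

Proposition 3.2 and Hölder's inequality now yield

$$
D^{1+1/b}\le C\Delta\le C\big(\varepsilon+\delta D^{1-1/p}+\delta^p\big).
$$

Distinguishing which term on the right is largest, we get

$$
D\le C\Big(\varepsilon^{\frac b{1+b}}+\delta^{\frac{pb}{p+b}}+\delta^{\frac{pb}{1+b}}\Big).
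$$

The last term is absorbed by the second, since $\delta\le2R$. Finally, $W_p^p(\mu,\mu')\le\mathbb E|Z-Z'|^p\le CD$ by (3.1). ∎

The next proposition completes the proof of Theorem 1.4. Its first example adapts [2, Example 1.4], using the weight from [5, Remark 2.3].

**Proposition 3.3.** *Let $k=\infty$. For all $d\ge1$, $p>1$, and $\beta\in(0,1]$, each exponent in (1.3) is optimal, even among injective noise models with two states.*

*Proof.* Let $\nu$ have density proportional to $|y_1|^{\beta-1}$ on $[-1,1]^d$. It satisfies (DIM), and the slab $\{-t<y_1<0\}$ has mass $t^\beta/2$. Let $z_\pm=\pm2e_1$ and

$$
\mu_t=\frac{1+t^\beta}2\delta_{z_+}+\frac{1-t^\beta}2\delta_{z_-},\qquad\text{so that}\qquad W_p^p(\mu_0,\mu_t)=\frac{4^pt^\beta}2.
$$

In each example below, $t\to0$, only one of $\delta,\eta,\varepsilon$ is nonzero, and the left side of (1.3) is at least a constant times $t^{\beta/p}$.

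(i) *The data.* Let $\rho=\rho'$ take the values $\delta_{z_\pm}$, and obtain $\nu'$ by reflecting the slab across $\{y_1=0\}$. By Theorem 1.3, the fitted measures are $\mu_0$ and $\mu_t$, while $\delta\le2t^{(p+\beta)/p}$.

(ii) *The tolerance.* Let $\nu'=\nu$ and $\rho'=\rho$, with $\rho_0=\mu_0$ and $\rho_1=\mu_t$. Then $\sigma=\delta_0$ is a minimizer, with loss $V=\int\min_\pm c(y-z_\pm)\,d\nu$. Redirecting the slab to $z_+$ shows that $W_p^p(\nu,\mu_t)\le V+C_0t^{1+\beta}$. So $\delta_1$ is an $\varepsilon$-minimizer with $\varepsilon=C_0t^{1+\beta}$.

(iii) *The kernel.* Keep $\nu'$ and $\rho$ as in (ii). Let $\rho_1'=\mu_t$, and obtain $\rho_0'$ from $\mu_0$ by moving $z_\pm$ to $z_\pm\pm\eta e_1$. By convexity, this raises the cost of reaching either atom from any point of the cube by at least $\kappa\eta$, where $\kappa=\kappa(d,p)>0$. So the loss of $s\rho_0'+(1-s)\rho_1'$ is at least $V+s\kappa\eta$.

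Take $\eta=2C_0t^{1+\beta}/\kappa$. Comparison with $s=0$ shows that every minimizer has $s\le1/2$. Its image gives mass at least $1/2+t^\beta/4$ to $\{z_1>0\}$, so $W_p^p(\mu_0,\nu'_{\sigma'})\ge4^{p-1}t^\beta$. ∎

## 4. Convergence of the Numerical Method

Partition $\mathcal X$ into $N_1$ nonempty Borel cells and pick a state $x_l$ in each. Let $\rho'$ be constant on each cell, with all its values supported on a common set of $N_2$ points. Let $\nu'$ be supported on $N_3$ points. Write $\hat\sigma$ and $\hat m$ for the uniform measures on the chosen states and on the $N_2$ points. The scheme of [3, §3] minimizes

$$
\int c(y-z)\,d\Gamma+\varepsilon_0\Big[\mathrm{KL}(\Gamma\,|\,\nu'\otimes\nu'_\tau)+\mathrm{KL}(\nu'_\tau\,|\,\hat m)+\mathrm{KL}(\tau\,|\,\hat\sigma)\Big]
$$

over probability measures $\tau$ on $\{x_l\}$ and plans $\Gamma$ from $\nu'$ to $\nu'_\tau$. Let $\sigma'$ be the optimal $\tau$.

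*Proof of Corollary 1.5.* The three divergences are nonnegative. The first is a mutual information, so it is at most $\log N_3$. The other two are at most $\log N_2$ and $\log N_1$. Every measure on $\mathcal X$ has the same image under $\rho'$ as some measure on $\{x_l\}$. Hence $\sigma'$ is an $\varepsilon_0\log(N_1N_2N_3)$-minimizer for $(\rho',\nu')$, and (1.3) applies.

If $\delta,\eta,\varepsilon\to0$, then (1.3) and (F3) give $W_p(\nu_{\sigma'},\nu_\sigma)\to0$. By (CTY), every narrow limit point $\bar\sigma$ of the measures $\sigma'$ satisfies $\nu_{\bar\sigma}=\nu_\sigma$. Thus $\bar\sigma$ is a minimizer, and $\bar\sigma=\sigma$ by (INJ). Since $\mathcal P(\mathcal X)$ is compact, $\sigma'\to\sigma$. ∎
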